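\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\est}{\widetilde{\ell}}
\newcommand{\Lhat}{\widehat{L}}
\newcommand{\Lst}{L^{\star}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Apx}{\mathrm{ApxReg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of small-loss bounds\\ for online learning with feedback graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lykouris, Sridharan and Tardos showed that any full-information learning algorithm with a small-loss guarantee can be converted into an algorithm for time-varying undirected feedback graphs. The resulting regret is $\widetilde O(\alpha^{1/3}(\Lst)^{2/3}+\alpha)$ with high probability, where $\alpha$ is the largest independence number and $\Lst$ is the loss of the best arm. We give a short, self-contained proof of this theorem, with slightly better bounds. Our reduction lowers the probabilities proposed by the full-information algorithm in one greedy pass. Its high-probability analysis applies Markov's inequality once per comparator, and one geometric series accounts for not knowing $\alpha$ or $\Lst$.

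With multiplicative weights as the full-information algorithm, the same reduction has regret $\widetilde O(\sqrt{\alpha\Lst}+\alpha)$ with high probability, again for time-varying graphs.
\end{abstract}

\section{Introduction}

An online learner repeatedly picks one of $d$ arms and pays the loss that an adversary has assigned to it. Its \emph{regret} is the amount by which its total loss exceeds the total loss $\Lst$ of the best arm. A \emph{small-loss} bound controls the regret through $\Lst$ in place of the number of rounds $T$, so it is much stronger when some arm does well.

Such bounds are classical when all losses are revealed after each round. They are harder to obtain under partial feedback, because the learner cannot afford to explore bad arms at a fixed rate. In the model of Mannor and Shamir \cite{MS11}, the arms are the nodes of a graph, and playing an arm reveals the losses in its neighborhood. The main theorem of Lykouris, Sridharan and Tardos \cite[Section 3]{LST} carries any full-information small-loss guarantee over to this model. It holds with high probability, and the graph may change from round to round. The purpose of this paper is to prove that theorem more simply.

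\subsection{Our contribution}

\paragraph{Our results.}
Suppose the full-information algorithm has $\eps$-approximate regret at most $A/\eps$ on losses in $[0,1]$ (see Section~\ref{sec:model}). Let $\delta$ be the failure probability, and write $\Lambda=\ln\bigl(d\ln(\Lst+3)/\delta\bigr)$.
\begin{itemize}
\item Section~\ref{sec:blackbox} proves all three forms of the black-box theorem. The $\eps$-approximate regret is at most $4\alpha A/\eps^2$ in expectation, and at most $16\alpha(A+2\ln(d/\delta))/\eps^2$ with high probability. The bounds in \cite{LST} are $48\alpha A/\eps^2$ and $100\alpha(A+3\log((d+2)/\delta))/\eps^2$. Without knowledge of $\alpha$ or $\Lst$, the regret is, with high probability,
\[
O\Bigl(\bigl(\alpha(A+\Lambda)\bigr)^{1/3}(\Lst)^{2/3}+\alpha(A+\Lambda)\Bigr),
\]
compared with $O\bigl(((\alpha A)^{1/3}(\Lst)^{2/3}+\alpha A)\,\Lambda\log\alpha\bigr)$ in \cite{LST}. The analysis also applies to the original algorithm of \cite{LST}.
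\item Section~\ref{sec:optimal} shows that the same reduction, run with multiplicative weights, has regret $O(\sqrt{\alpha\Lambda\Lst}+\alpha\Lambda)$ with high probability. For square-root rates, \cite{LST} uses two further algorithms, one for bandits and one for a fixed graph, and pays the clique-partition number in place of $\alpha$.
\end{itemize}

\paragraph{Our techniques.}
The simplest earlier proof that we know is the one in \cite{LST}, together with an improvement by Liu and Sellke that is reported at the end of Section 3 there. It has three steps, and we compare them with ours in turn.

The first step chooses the sampling distribution. The earlier proof \emph{freezes} poorly observed arms, which are then neither played nor charged. Liu and Sellke bound the frozen probability by freezing whole neighborhoods, whose centers form an independent set. We also remove one neighborhood at a time, but we subtract a small amount of probability from each, and we use one standard estimator for all arms. This argument is about as long as theirs. Its advantage is that it also gives the square-root rate, with no further graph theory. The savings in the black-box theorem come from the next two steps.

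The second step passes from expectation to high probability. The earlier proof establishes upper and lower martingale tail bounds. It applies them separately to the learner's loss, to the estimated loss of the full-information algorithm, and to the estimated loss of the comparator, and then chains the results. None of these three sums needs to be controlled on its own. We add the one-round inequalities first, with coefficients chosen so that the estimated losses later cancel. One supermartingale remains, and Bernoulli's inequality verifies it in a line.

The third step tunes the parameters. The earlier proof nests a doubling scheme for $\eps$ inside another one for $\alpha$. We keep one guess for $\alpha$ and one for the learner's loss, and never reset either. The regret bound of a phase increases with both guesses, so the phases form a single geometric series. This also removes the factor $\log\alpha$.

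\subsection{Related work}

Freezing goes back to Allenberg et al.\ \cite{AAGO06}, who used it for bandits. After \cite{LST}, square-root small-loss bounds in expectation were proved by Allen-Zhu et al.\ \cite{ABL18} for contextual bandits, and by Lee et al.\ \cite{LLZ20} for fixed directed graphs in terms of the clique-partition number. Luo et al.\ \cite{LTZZ23} proved high-probability worst-case bounds for time-varying directed graphs and asked for small-loss versions. Marinov \cite{Mar} smoothly down-weights unlikely actions to obtain oracle-efficient small-loss bounds for i.i.d.\ contextual bandits.

The closest work on the sampling rule is by Zhang, Zhang, Luo and Mineiro \cite{ZZLM26}. They obtain expected regret $\widetilde O(\sqrt{\alpha\Lst}+\alpha)$ for fixed, strongly observable directed graphs and an oblivious adversary. In our notation, they seek a distribution with $w_i\propto p_iW_i/(W_i+\gamma)$, where $p$ comes from exponential weights. They smooth this fixed-point equation and solve it approximately by iteration. Our inequality \eqref{eq:balance} is a one-sided form of their equation. What we add is that, on undirected graphs, a greedy pass satisfies the inequality exactly, and that the inequality is enough for black-box and high-probability guarantees.

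The other ingredients are standard. The estimator is the implicit exploration of Koc\'ak et al.\ \cite{KNVM14}, and its use in Section~\ref{sec:optimal} is in the spirit of Neu \cite{Neu15}. Deleting a lightest neighborhood is the greedy proof of the Caro--Wei bound, which Alon et al.\ \cite{ACGMMS17} use in the analysis of feedback graphs. Lemma~\ref{lem:compare} is a variant of the multiplicative Azuma inequality (see \cite{KQ21}). Tuning by the learner's own loss is due to Auer et al.\ \cite{ACG02} and is also used in \cite{LST}. We prove everything that we use.

\section{Model}\label{sec:model}

We work in the setting of \cite{LST}, with $d\ge2$ arms and $T$ rounds. Throughout, $\eps,\delta\in(0,1)$. For a vector $x$ and a set $S$ of arms, $x(S)=\sum_{i\in S}x_i$.

\subsection{Feedback graphs}

In round $t$ the adversary reveals an undirected graph $G^t$ on the arms. Let $N_i^t$ consist of arm $i$ and its neighbors. The learner chooses a distribution $w^t$, and the adversary chooses losses $\ell^t\in[0,1]^d$. The learner then draws $I(t)\sim w^t$, pays $\ell^t_{I(t)}$, and sees $\ell_i^t$ for all $i\in N^t_{I(t)}$. Arm $i$ is therefore observed with probability $W_i^t=w^t(N_i^t)$.

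The adversary may use the whole history in both of its choices. We write $\E_t$ for expectation conditioned on everything that precedes the draw of $I(t)$, including $\ell^t$. Every independent set of every $G^t$ has size at most $\alpha$.

\subsection{Regret}

Let $\Lhat=\sum_t\ell^t_{I(t)}$, $L_f=\sum_t\ell_f^t$ and $\Lst=\min_fL_f$. The regret, and the $\eps$-approximate regret \cite{FLLST16} against arm $f$, are
\[
\Reg=\Lhat-\Lst,\qquad \Apx(f,\eps)=(1-\eps)\Lhat-L_f .
\]
A full-information algorithm $\A$ takes a parameter $\eta\in(0,1)$ and a range $b>0$, and maps the past loss vectors to a distribution $p^t$. We assume that there is an $A=A(d,T)\ge0$ such that, for all $c^1,\dots,c^T\in[0,b]^d$ and every arm $f$,
\begin{equation}\label{eq:fullinfo}
(1-\eta)\sum_t\ip{p^t}{c^t}\le\sum_tc_f^t+\frac{bA}{\eta}.
\end{equation}
This is the assumption of \cite{LST}, with the expectation over the arm chosen by $\A$ written out. Since it holds for every sequence, it holds for sequences generated adaptively. Padding with zero vectors shows that it also holds for shorter sequences.

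\section{The black-box reduction}\label{sec:blackbox}

In this section we prove the theorem of \cite{LST}. We estimate an observed loss by $\ell_i/(W_i+\gamma)$, so in expectation $\A$ pays for arm $i$ at rate $p_iW_i/(W_i+\gamma)$. The learner should not play $i$ much more often than that. With bandit feedback, this is achieved by shaving $\gamma$ off each probability, that is, by playing in proportion to $\max\{p_i-\gamma,0\}$. Algorithm~\ref{alg:shave} does the same to neighborhoods, lightest first.

\begin{algorithm}[ht]
\caption{Greedy Shaving}\label{alg:shave}
\begin{algorithmic}[1]
\REQUIRE $\eta\in(0,1)$, $a\ge1$, $\gamma:=\eta/a$, and $\A$ run with parameter $\eta$ and range $1/\gamma$.
\FOR{$t=1$ \TO $T$}
\STATE Receive $p^t$ from $\A$. Set $x\gets0$ and $V\gets\{i:p_i^t>0\}$.
\WHILE{$V\neq\emptyset$}
\STATE Choose a \emph{pivot} $s\in V$ that minimizes $p^t(N_s^t\cap V)$, and let $P$ be this minimum.
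\STATE Set $x_i\gets\max\{x_i,\,(1-\gamma/P)\,p_i^t\}$ for all $i\in V$. Then set $V\gets V\setminus N_s^t$.
\ENDWHILE
\STATE Draw $I(t)$ from $w^t=x/\|x\|_1$.\label{step:draw}
\STATE Give $\A$ the losses $\est_i^t=\ell_i^t\,\mathbf 1\{i\in N^t_{I(t)}\}/(W_i^t+\gamma)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The graph enters the analysis only through the following lemma.

\begin{lemma}\label{lem:shave}
Every round has at most $\alpha$ pivots. In a round with at most $a$ pivots, $w^t$ is well defined, and for every arm $f$,
\begin{equation}\label{eq:oneround}
0\le\est_f^t\le\frac1\gamma,\qquad
\E_t\,\est_f^t\le\ell_f^t,\qquad
(1-\eta)\,\E_t\,\ell^t_{I(t)}\le\E_t\ip{p^t}{\est^t}.
\end{equation}
\end{lemma}
\begin{proof}
We drop the superscript $t$. Each pivot lies outside the neighborhoods of the earlier ones, so the pivots form an independent set. The removed sets $N_s\cap V$ partition the support of $p$, and a removed set of $p$-mass $P$ receives $x$-mass at least $P-\gamma$. Also $0\le x\le p$. With at most $a$ pivots, we get $1-\eta\le\|x\|_1\le1$.

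If $x_i>0$, then $x_i=(1-\gamma/P)p_i$ for some iteration with $i\in V$. That iteration made $x\ge(1-\gamma/P)p$ on all of $V$, and $p(N_i\cap V)\ge P$ by the choice of the pivot. Hence $W_i\ge x(N_i)\ge P-\gamma$, which gives
\begin{equation}\label{eq:balance}
x_i\le p_i\,\frac{W_i}{W_i+\gamma}.
\end{equation}
This also holds if $x_i=0$. Now $\E_t\,\est_i=\ell_iW_i/(W_i+\gamma)$. The first two claims in \eqref{eq:oneround} are immediate, and \eqref{eq:balance} gives $\E_t\ip{p}{\est}\ge\ip{x}{\ell}\ge(1-\eta)\ip{w}{\ell}$.
\end{proof}

\textbf{The bound in expectation.} This follows directly from the lemma.

\begin{theorem}\label{thm:exp}
Let $\A$ satisfy \eqref{eq:fullinfo} for $\eta=\eps/2$. Algorithm~\ref{alg:shave} with this $\eta$ and $a=\alpha$ has $\E[\Apx(f,\eps)]\le4\alpha A/\eps^2$ for every arm $f$.
\end{theorem}
\begin{proof}
By \eqref{eq:oneround} and \eqref{eq:fullinfo},
\[
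(1-\eta)^2\,\E\Lhat\le(1-\eta)\,\E\sum_t\ip{p^t}{\est^t}\le\E\sum_t\est^t_f+\frac{A}{\eta\gamma}\le\E L_f+\frac{\alpha A}{\eta^2}.\qedhere
\]
\end{proof}

\textbf{The bound with high probability.} The main statement needs no other property of the algorithm.

\begin{theorem}\label{thm:whp}
Let $\A$ satisfy \eqref{eq:fullinfo} for $\eta=\eps/4$, and run Algorithm~\ref{alg:shave} with this $\eta$ and $a=\alpha$. With probability at least $1-\delta$, every arm $f$ satisfies
\[
\Apx(f,\eps)\le\frac{16\alpha\,\bigl(A+2\ln(d/\delta)\bigr)}{\eps^2}.
\]
\end{theorem}

The proof compares two random sums with each other, without passing through their means.

\begin{lemma}\label{lem:compare}
Let $X_t,Y_t\in[0,b]$ be determined by the end of round $t$, with $\E_tX_t\le\E_tY_t$. For $\eta\in(0,1)$, with probability at least $1-\delta$,
\[
(1-\eta)\sum_tX_t\le\sum_tY_t+\frac{b\ln(1/\delta)}{\eta}.
\]
\end{lemma}
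\begin{proof}
Rescale so that $b=1$. By Bernoulli's inequality,
\[
(1+\eta)^{X_t}(1-\eta)^{Y_t}\le(1+\eta X_t)(1-\eta Y_t)\le1+\eta(X_t-Y_t).
\]
The left side thus has conditional mean at most $1$, and its product over $t$ has mean at most $1$. Put $\lambda=-\ln(1-\eta)$. By Markov's inequality, $\ln(1+\eta)\sum_tX_t\le\lambda\sum_tY_t+\ln(1/\delta)$ with probability at least $1-\delta$. Divide by $\lambda$, using $\lambda\ge\eta$ and $(1-\eta)\lambda\le\eta-\eta^2/2\le\ln(1+\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:whp}]
Fix $f$ and let
\[
X_t=\est_f^t+(1-\eta)^3\,\ell^t_{I(t)},\qquad Y_t=\ell_f^t+(1-\eta)^2\ip{p^t}{\est^t}.
\]
By \eqref{eq:oneround}, both lie in $[0,2/\gamma]$ and $\E_tX_t\le\E_tY_t$. With probability at least $1-\delta/d$,
\begin{align*}
(1-\eta)\sum_t\est_f^t+(1-\eta)^4\Lhat
&\le L_f+(1-\eta)^2\sum_t\ip{p^t}{\est^t}+\frac{2\ln(d/\delta)}{\eta\gamma}&&\text{by Lemma~\ref{lem:compare}}\\
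&\le L_f+(1-\eta)\sum_t\est_f^t+\frac{A+2\ln(d/\delta)}{\eta\gamma}&&\text{by \eqref{eq:fullinfo}.}
\end{align*}
The estimated losses cancel. By a union bound, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
(1-4\eta)\Lhat\le L_f+\frac{A+2\ln(d/\delta)}{\eta\gamma}\qquad\text{for all }f.
\end{equation}
Substituting $\eta=\eps/4$ and $\gamma=\eta/\alpha$ gives the theorem.
\end{proof}

The derivation of \eqref{eq:main} used only \eqref{eq:fullinfo} and \eqref{eq:oneround}, and is valid for all $\eta,\gamma\in(0,1)$.

\textbf{The small-loss bound with $\alpha$ and $\Lst$ unknown.} We keep a guess $a$ for $\alpha$ and a guess $M$ for the learner's total loss, both initially $1$. Phase $k=1,2,\dots$ runs a fresh copy of Algorithm~\ref{alg:shave} with the current $a$ and
\[
\eta=\min\bigl\{\tfrac12,\,(aB_k/M)^{1/3}\bigr\},\qquad\text{where } B_k=A+2\ln(2dk^2/\delta).
\]
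Just before step~\ref{step:draw} we test the guesses. If the round has more than $a$ pivots, we double $a$. Otherwise, if the loss paid since round $1$ exceeds $M-1$, we double $M$. Either event ends the phase, and the next phase starts the current round afresh, so a phase may be empty. The independence number is never computed.

\begin{theorem}\label{thm:smallloss}
Let $\A$ satisfy \eqref{eq:fullinfo} for every $\eta\in(0,1)$, and let $\Lambda=\ln\bigl(d\ln(\Lst+3)/\delta\bigr)$. With probability at least $1-\delta$, the phased algorithm has\footnote{This implies the bound of \cite{LST} quoted in the introduction, because $A\ge1/8$ and so $A+\Lambda=O(A\Lambda)$. To see that $A\ge1/8$, take $\eta=1/2$ in \eqref{eq:fullinfo} and a single round with loss $b$ on every arm except the least likely one.}
\[
\Reg=O\Bigl(\bigl(\alpha(A+\Lambda)\bigr)^{1/3}(\Lst)^{2/3}+\alpha(A+\Lambda)\Bigr).
\]
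\end{theorem}
\begin{proof}
Let $H=\Lhat+1$. The tests ensure that every round played has at most $a$ pivots, that the loss of a phase is at most $M$, and that $a\le2\alpha$ and $M\le2H$ at all times.

Condition on the history at the start of phase $k$. Whether round $t$ belongs to this phase is decided before $I(t)$ is drawn, so we may set $X_t=Y_t=0$ outside the phase and obtain \eqref{eq:main} for the phase alone. We do so with failure probability $\delta/(2k^2)$, and these probabilities sum to less than $\delta$. Outside the failure events, the regret of each phase $k$ against any arm is at most
\[
\min\bigl\{M,\ 4\eta M+aB_k/\eta^2\bigr\}\le5\,(aB_kM^2)^{1/3}.
\]
Here we use the first term if $\eta=1/2$ and the second otherwise. The quantity $aB_kM^2$ at least doubles from one phase to the next. If $K$ is the last phase, then
\begin{equation}\label{eq:geometric}
\Reg\le\frac{5\,(8\alpha B_KH^2)^{1/3}}{1-2^{-1/3}}\le50\,(\alpha B_KH^2)^{1/3}.
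\end{equation}

It remains to bound $H$ and $B_K$. By the AM--GM inequality, the right side of \eqref{eq:geometric} is at most $\frac23H+O(\alpha B_K)$. Since $H=\Lst+1+\Reg$, this gives $H=O(\Lst+\alpha B_K)$. In the last phase,
\[
2^{K-1}=aM\le4\alpha H=O\bigl(d^2(\Lst+B_1+\ln K)\bigr),
\]
where we take $\alpha\le d$, as we may. Hence $K=O\bigl(\ln(d(\Lst+B_1))\bigr)$, and so $B_K=B_1+4\ln K=O(A+\Lambda)$. Substituting both bounds in \eqref{eq:geometric} completes the proof.
\end{proof}

\textbf{The same analysis for freezing.} The theorem is now proved. We add that \eqref{eq:main} also covers the double-threshold algorithm for which \cite{LST} states it. With parameter $\eta$ and $\tau=\eta/(4\alpha)$, that algorithm freezes arms in stages. An arm is frozen only if the part of its neighborhood that survived the earlier stages has $p$-mass below $\tau$. At the end, each survivor has mass at least $\tau/3$ of survivors in its neighborhood. The algorithm plays $p$ conditioned on the survivors. Its estimate is $\ell_i/W_i$ for an observed survivor and $0$ otherwise.

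The counting argument of Liu and Sellke can be applied after the fact. Among the frozen arms, repeatedly pick an earliest remaining one, and delete it together with its remaining frozen neighbors. Each deletion removes mass below $\tau$, and the picked arms are independent. The frozen mass is thus at most $\alpha\tau\le\eta$. The estimates are unbiased on the survivors, so \eqref{eq:oneround} holds with $\gamma=\tau/3$. For the choice $\eta=\eps/5$ made in \cite{LST}, inequality \eqref{eq:main} gives $\Apx(f,\eps)\le300\alpha(A+2\ln(d/\delta))/\eps^2$.\footnote{The leading constant stated in \cite{LST} is $100$. The proof there bounds the estimates by $1/\tau$, while the algorithm guarantees $3/\tau$. This accounts for the factor $3$.}

\section{High-probability $\sqrt{\alpha\Lst}$ bounds for time-varying graphs}\label{sec:optimal}

In this section we keep Algorithm~\ref{alg:shave} and take for $\A$ the linear form of multiplicative weights (see \cite{CMS07}):
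\[
p_i^1=\frac1d,\qquad p_i^{t+1}=p_i^t\cdot\frac{1-\gamma\est_i^t}{1-\gamma\ip{p^t}{\est^t}}.
\]
An observed arm has $W_i^t>0$, so $\gamma\est_i^t<1$ and all weights stay positive. Using this update directly, in place of \eqref{eq:fullinfo}, saves a factor $1/\eps$.

\begin{theorem}\label{thm:optimal}
Run Algorithm~\ref{alg:shave} with this update, $\eta=\eps/3$ and $a=\alpha$. With probability at least $1-\delta$, every arm $f$ satisfies $\Apx(f,\eps)\le3\alpha\ln(d^2/\delta)/\eps$.
\end{theorem}
\begin{proof}
Fix $f$ and let
\[
u_t=\gamma\ip{p^t}{\est^t},\qquad v_t=\frac{\gamma\est_f^t}{1-\gamma\est_f^t},\qquad z_t=(1-\eta)\gamma\,\ell^t_{I(t)}.
\]
Then $p_f^t/p_f^{t+1}=(1-u_t)(1+v_t)$, and $\E_tz_t\le\E_tu_t$ by \eqref{eq:oneround}. If $f$ is observed, then $v_t=\gamma\ell_f^t/(W_f^t+\gamma-\gamma\ell_f^t)\le\gamma\ell_f^t/W_f^t$, and otherwise $v_t=0$. Hence $\E_tv_t\le\gamma\ell_f^t$. Since $u_t,v_t\ge0$ and $0\le z_t\le\gamma$,
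\[
\E_t\Bigl[(1+z_t)\,\frac{p_f^t}{p_f^{t+1}}\Bigr]\le\E_t\bigl[1+z_t-u_t+(1+\gamma)v_t\bigr]\le e^{(1+\gamma)\gamma\ell_f^t}.
\]
The ratios telescope to $p_f^1/p_f^{T+1}\ge1/d$. Therefore $e^{-(1+\gamma)\gamma L_f}\prod_t(1+z_t)$ has mean at most $d$. By Markov's inequality and a union bound, with probability at least $1-\delta$, every $f$ satisfies
\[
\frac{(1-\eta)\gamma}{1+\gamma}\,\Lhat\le\sum_t\ln(1+z_t)\le(1+\gamma)\gamma L_f+\ln(d^2/\delta).
\]
Divide by $(1+\gamma)\gamma$ and use $\gamma\le\eta$ to get $(1-3\eta)\Lhat\le L_f+a\ln(d^2/\delta)/\eta$.
\end{proof}

\begin{corollary}\label{cor:optimal}
Run this algorithm in the phases of Section~\ref{sec:blackbox}, with $B_k=\ln(2d^2k^2/\delta)$ and $\eta=\min\{\frac12,(aB_k/M)^{1/2}\}$. With probability at least $1-\delta$, $\Reg=O(\sqrt{\alpha\Lambda\Lst}+\alpha\Lambda)$.
\end{corollary}
\begin{proof}
We follow the proof of Theorem~\ref{thm:smallloss}, taking the product above over the rounds of one phase. Phase $k$ has regret at most $\min\{M,\,3\eta M+aB_k/\eta\}\le4\sqrt{aB_kM}$. Since $aM$ doubles with each phase, $\Reg\le28\sqrt{\alpha B_KH}$. The AM--GM inequality again gives $H=O(\Lst+\alpha B_K)$, and the same bound on $K$ gives $B_K=O(\Lambda)$.
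\end{proof}

This is the rate asked for in the first open question of \cite{LST}. For fixed graphs it was obtained in expectation in \cite{ZZLM26}. We do not know of an earlier high-probability version.

\section{Conclusions}

The black-box theorem of \cite{LST} follows from the three one-round inequalities in \eqref{eq:oneround}. A greedy pass supplies them, one supermartingale turns them into a high-probability bound, and one geometric series tunes the parameters. Our argument leaves two questions unanswered.
\begin{itemize}
\item \emph{\textbf{A black-box square-root rate.}} Theorem~\ref{thm:optimal} uses the form of the multiplicative update. We do not know whether a reduction that does all of its learning through an arbitrary algorithm satisfying \eqref{eq:fullinfo} can reach the same rate.
\item \emph{\textbf{Directed graphs.}} Lemma~\ref{lem:shave} uses symmetry to conclude that the pivots are independent. It would be useful to have an equally short argument that gives the bounds of \cite{ZZLM26} for directed graphs with high probability.
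\end{itemize}

\end{document}
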